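# Ex-Post Regret Learning in General Games: From Minimax Regret Equilibrium to Bayesian Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saran and Serrano (2010) showed that randomly matched players who react slowly to ex-post regret reach a minimax regret equilibrium in first-price auctions and Bertrand duopolies. We study a version of their rule in arbitrary finite games, with private or interdependent values. A player recalls $k$ past rounds and revises her action with a probability that is a regret-dependent power of a small number $q$. The ratio $k/\ln(1/q)$ determines which solution concept emerges. It is Bayesian equilibrium when the ratio diverges, an equilibrium in entropy-penalized regret when it has a finite positive limit, and a prior-free *graded minimax regret equilibrium* when it vanishes. In generic games all graded equilibria are pure, and a spectral condition identifies exactly those to which play can converge. In the double auction, play almost surely settles near the Chatterjee–Samuelson linear strategies under every full-support distribution of values. No rule with bounded recall supports minimax regret equilibrium in all games.

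*Keywords:* Random Matching; Ex-Post Regret Learning; Minimax Regret Equilibrium; Bayesian Equilibrium; Interdependent Values; Double Auction.

*JEL:* C72; C73; D44; D81; D82; D83.

## 1 Introduction

Bayesian equilibrium describes players who share a prior. Minimax regret equilibrium describes players who have none. An analyst usually chooses between the two by assumption, and each credits the players with demanding calculations. One would rather know which of them, if either, describes people who simply abandon actions that they come to regret.

Saran and Serrano (2010), henceforth SS, gave a first answer. In the first-price auction and in Bertrand duopoly, slow adjustment to ex-post regret selects a minimax regret equilibrium, although nobody computes a worst case. Their proofs use the particular payoffs of these two games, which leaves open whether a general principle is at work. They also ask for a comparison with Bayesian equilibrium and for a treatment of interdependent values.

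We address all three questions with one learning rule. A player recalls $k$ rounds from the past. The more she regrets her current action in those rounds, the likelier she is to revise it. Revisions are rare, with inertia measured by $\ln(1/q)$. Our first result is that in every finite game, as recall and inertia grow, the steady states are governed by their ratio.

| Limit of $k/\ln(1/q)$ | Players act as if minimizing | Steady states approach |
|---|---|---|
| $\infty$ | expected regret | Bayesian equilibria |
| $\theta\in(0,\infty)$ | worst-case regret, net of an entropy penalty | $\theta$-equilibria |
| $0$ | worst-case regret | graded minimax regret equilibria |

The reason is that an inert player is dislodged by unrepresentative memories. A misleading sample has probability exponentially small in $k$, but it raises the chance of a revision by a factor exponential in $\ln(1/q)$. If recall dominates, typical samples drive behavior. If inertia dominates, the worst samples do. In each regime, play is almost surely confined to the corresponding rationalizable actions, up to a vanishing frequency, and every strict equilibrium captures play with positive probability.

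Our second result classifies the possible limits of play in the prior-free regime. A graded equilibrium extends pure minimax regret equilibrium by letting some optimal actions be used so rarely that the regret they cause is discounted. Graded equilibria always exist. In generic games they are pure, finite in number, and in one-to-one correspondence with the steady states. Play converges to one with positive probability if and only if an associated integer matrix has only imaginary eigenvalues. This includes every pure minimax regret equilibrium. The list of possible limits is the same for all full-support distributions of types.

We obtain global results in two applications. In supermodular games with single-peaked payoffs, two pure minimax regret equilibria bound long-run play. In the double auction, which has a great many equilibria, learning selects the linear strategies of Chatterjee and Samuelson (1983) from every initial condition and for every full-support prior.

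Our rule is a modification of the SS rule, and the results are not claims about their original process. We show by example that some change is needed, and we prove that no rule with a fixed bound on recall supports minimax regret equilibrium in all games. Nor do we claim that play converges in every game. The classification identifies games in which it does not.

### 1.1 Related Literature

Minimax regret is due to Savage (1951). Hyafil and Boutilier (2004), Renou and Schlag (2010) and Halpern and Pass (2012) build solution concepts that take the criterion as given. The closest work on deriving it from adaptive behavior is Saran and Serrano (2007, 2010, 2014), which covers particular auctions, Bertrand duopoly and $2\times2$ games.

Hayashi (2008), Halpern and Leung (2015) and Aggarwal and How (2026) postulate criteria between expected payoff and minimax regret. The one derived here applies the entropy penalty of Hansen and Sargent (2001) to regret. Our grades are real-valued versions of Spohn's (1988) ranking functions, and Radul (2026) proves existence for a related static equilibrium with max-plus payoffs. Osawa (2026) studies a different trade-off between sample size and noise, under logit choice.

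Several tools are borrowed. Sampling from a record follows Young (1993). Lemma 2.2 uses the averaging method for self-interacting processes (Benaïm and Raimond (2010)) and the nonconvergence ideas of Pemantle (1990) and Brandière and Duflo (1996). Proposition 4.4 is modeled on Milgrom and Roberts (1990). Proposition 4.6 combines a likelihood-ratio bound in the spirit of Hellman and Cover (1970) with the odd-max-bit function of Beigel (1994).

### 1.2 Plan of the Paper

Section 2 presents the rule. Section 3 establishes the three regimes. Section 4 examines the prior-free regime, with the classification, the applications and the impossibility result. Section 5 concludes. Proofs are in Section 6.

## 2 Ex-Post Regret Learning with Recall

There are finitely many positions $i$, each with a finite set of types $V_i$ and a finite set of actions $A_i$. The sets $V_i$ are disjoint, and each type has a finite nonempty population of players. In each period a type profile is drawn afresh from a full-support distribution $p$, which may be correlated and is unknown to the players. One player of each drawn type is selected uniformly at random.

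An *outcome* lists the types and actions of all positions. For $v\in V_i$, an *event* $s\in S_v$ lists those of the other positions. Type $v$'s payoff is $\pi_v(a,s)$, so values may be interdependent. After playing, she learns the payoff vector $\pi_v(\cdot,s)$, which is added to a record kept by her population. If the population is a singleton, the record is her own experience.

Her regret from action $a$ in an event $s$, and in a sample $\omega=(s_1,\dots,s_k)$, is

$$r_v(a,s)=\max_b\,[\pi_v(b,s)-\pi_v(a,s)],\qquad r_v(a,\omega)=\max_b\frac1k\sum_{l=1}^k[\pi_v(b,s_l)-\pi_v(a,s_l)].$$

Fix $\bar r$ strictly above all regrets, and let $q\in(0,1)$. Before playing, a selected player with current action $a$ proceeds as follows.

- She recalls a sample $\omega$ of $k$ rounds, drawn independently and uniformly from the record.
- With probability $1-q^{\bar r-r_v(a,\omega)}$ she keeps $a$.
- Otherwise she revises, and chooses each action $b$ with some probability $d_v(b\mid a,\omega)\ge\alpha$.

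These draws are independent across players. The constant $\alpha>0$ is fixed. The function $d_v$ is otherwise arbitrary and may vary with $k$ and $q$. For example, the player may aim at a best reply to $\omega$ and tremble. The process starts from arbitrary actions and an arbitrary finite history in which every type has played.

**Remark:** The exponent belongs to the family of transformations in footnote 22 of SS. The substantive changes are that the player recalls $k$ past rounds instead of the last one, and that a revision need not lead to the best reply. Section 4.3 explains why recall must be allowed to grow. For the second change, consider one player facing two recurring events, whose three actions pay $(10,0)$, $(0,10)$ and $(1,1)$. The third minimizes maximal regret. Under the SS switching probabilities $q^{1/\text{regret}}$, it is entered with probability of order $q$ and left with probability of order $q^{1/9}$, so it is almost never played.

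Suppose for the moment that type $v$ samples from a fixed distribution $P$ on $S_v$. Her action then follows a Markov chain with a positive transition matrix $K_v(P)$. Let $\Phi_v(\cdot\mid P)$ be its invariant distribution, and define

$$\theta=\frac{k}{\ln(1/q)},\qquad W_v^\theta(a,P)=\max_b\ \theta\ln\sum_sP(s)\,e^{[\pi_v(b,s)-\pi_v(a,s)]/\theta}.$$

**Lemma 2.1.** *For all $v\in V_i$, all $P$ and all actions $a,b$,*

$$\frac{\Phi_v(a\mid P)}{\Phi_v(b\mid P)}\le\frac{|A_i|}{\alpha}\,q^{\,W^\theta_v(a,P)-W^\theta_v(b,P)}.$$

A *strategy profile* $x$ assigns a distribution of actions $x_v$ to each type. Together with $p$ it induces a distribution of outcomes $Y(x)$. For a distribution of outcomes $y$, write $y|v$ for the conditional distribution of events given type $v$, and put

$$\Phi(y)=\big(\Phi_v(\cdot\mid y|v)\big)_v,\qquad F(y)=Y(\Phi(y)).$$

A *steady state* is a profile with $x=\Phi(Y(x))$. One exists by Brouwer's theorem. The same equation describes the rest points of continuum populations whose members sample current play.

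Let $y_t$ be the empirical distribution of outcomes up to period $t$, and let $\Lambda$ be its random set of limit points. Almost surely $\Lambda$ lies in the set $\mathcal Y$ of distributions with type marginal $p$. We say that *play converges to $x$* if $y_t\to Y(x)$.

**Lemma 2.2.** *Fix $k$ and $q$.*

*(a) Almost surely $\Lambda\subseteq\operatorname{conv}F(\Lambda)$. In particular, if $y_t$ converges, then play converges to a steady state.*

*(b) If $U\subseteq\mathcal Y$ is nonempty, compact and convex, and $F$ maps a neighborhood of $U$ into $U$, then $\Lambda\subseteq U$ with positive probability.*

*(c) Let $x$ be a steady state such that every eigenvalue of $DF(Y(x))$ has real part below $1/2$ or above $2$. Play converges to $x$ with positive probability if and only if all the real parts are below $1/2$.*

## 3 Long-Run Behavior: Recall versus Inertia

By the Gibbs variational formula,

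$$W_v^\theta(a,P)=\max_Q\Big\{\max_bE_Q[\pi_v(b,s)-\pi_v(a,s)]-\theta\,\mathrm{KL}(Q\|P)\Big\},$$

where KL is relative entropy. The function $W^\theta_v$ extends continuously to $\theta=\infty$, with

$$W_v^\infty(a,P)=\max_bE_P[\pi_v(b,s)-\pi_v(a,s)].$$

At the other extreme, probabilities give way to *grades* $\kappa:S_v\to[0,\infty]$, which measure how exceptional each event is. Put

$$W_v^0(a,\kappa)=\max_s\,[r_v(a,s)-\kappa(s)].$$

Comparing a sum with its largest term gives

$$0\le W_v^\theta(a,P)-W_v^0(a,-\theta\ln P)\le\theta\ln|S_v|.\tag{1}$$

Given numbers $\kappa_w(b)\in[0,\infty]$ for all types and actions, we let $\kappa(s)$ be their sum over the type–action pairs in $s$.

**Definition 3.1.** For $\theta\in(0,\infty]$, a profile $x$ is a *$\theta$-equilibrium* if $x_v(a)>0$ only when $a$ minimizes $W_v^\theta(\cdot,Y(x)|v)$.

A pair $(x,\kappa)$ is a *graded minimax regret equilibrium*, or graded equilibrium, if for all $v$ and $a$:

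1. $x_v(a)>0$ implies $\kappa_v(a)=0$;
2. $\kappa_v(a)<\infty$ implies that $a$ minimizes $W_v^0(\cdot,\kappa)$.

We then call $x$ a *$0$-equilibrium*.

The $\infty$-equilibria are exactly the Bayesian equilibria. The definition of graded equilibrium does not involve $p$. If $x$ is pure and every unused action has infinite grade, it reduces to the pure minimax regret equilibrium of Hyafil and Boutilier (2004).

To describe play that need not converge, let $X=(X_v)$ assign a nonempty set of actions to each type. An event or outcome is *in $X$* if each of its types uses an action from her set. An *assessment consistent with $X$* is:

- for $\theta>0$, a distribution on the events in $X$ with type marginal $p(\cdot\mid v)$;
- for $\theta=0$, a grade function that is infinite outside $X$ and vanishes at some event for each profile of opposing types.

Let $MR(X)_v$ be the set of actions that minimize $W_v^\theta$ for some assessment consistent with $X$. The operator $MR$ is monotone. Iterating it from the full action sets therefore ends at some $X^\infty$, the *$\theta$-rationalizable* actions. We call $X$ *closed* if $MR(X)\subseteq X$. The closed singletons are the *strict* equilibria.

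**Proposition 3.2.** *Fix any finite game and any $p$. Consider a sequence of rules with $k\to\infty$, $q\to0$ and $k/\ln(1/q)\to\theta^*\in[0,\infty]$, and define $MR$ using $\theta^*$.*

*(a) Every limit point of steady states is a $\theta^*$-equilibrium.*

*Moreover, there is $g>0$ such that, for every rule far enough along the sequence and every initial condition:*

*(b) Almost surely, the upper limit of the frequency of outcomes outside $X^\infty$ is at most $q^g$.*

*(c) For every closed $X$, and so for every strict equilibrium, the same bound holds for the outcomes outside $X$ with positive probability.*

In particular, $\theta$-equilibria exist for every $\theta\in[0,\infty]$.

**Remark:** The threshold for independence of the prior is sharp. Take two actions and two events with opposite strict best replies. For any $\theta^*>0$, the minimizer of $W^{\theta^*}$ is the best reply to whichever event is sufficiently likely. Hence the prediction is prior-free in all games only if $k=o(\ln(1/q))$.

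**Remark:** Proposition 3.2 does not depend on frequent moves to worse actions. It suffices that $d_v\ge\alpha$ for actions strictly better than $a$ in the sample, with the other probabilities positive but arbitrarily small. This is shown after the proof of Lemma 2.1.

## 4 Long-Run Behavior under Dominant Inertia

### 4.1 Generic Games

We now fix a large $k$ and let $q\to0$.

**Definition 4.1.** List, for each type $v$, the distinct vectors among $\pi_v(\cdot,s)$, $s\in S_v$. The game is *generic* if all the entries in these lists are linearly independent over the rationals.

Almost every game is generic, and so is almost every private-values game.

At a graded equilibrium, let $R=\{(v,a):0<\kappa_v(a)<\infty\}$ be the set of *rare* pairs. For an event $s$, let $\chi(s)\in\{0,1\}^R$ indicate which rare pairs occur in it. A *worst case* for $(v,a)$ is an event attaining $W_v^0(a,\kappa)$.

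**Lemma 4.2.** *A generic game has finitely many graded equilibria. At each of them:*

*(a) Each type has exactly one action $\sigma_v$ of grade zero, so the strategy profile is pure. Her minimizers are exactly her actions of finite grade.*

*(b) For every $(v,a)$, all worst cases have the same vector $\chi$, denoted $\chi(v,a)$.*

*(c) The $R\times R$ matrix $\Gamma$ whose row $(v,a)$ is $\chi(v,\sigma_v)-\chi(v,a)$ is invertible.*

We call $\Gamma$ the *feedback matrix*. Its entries are $0$ or $\pm1$. They record how making one rare action rarer changes the disadvantage of another.

**Proposition 4.3.** *For every generic game there is $k_0$, depending only on payoffs, such that the following holds for every $k\ge k_0$, every $p$ and $\alpha$, and all sufficiently small $q$.*

*(a) The steady states correspond one-to-one to the graded equilibria. The steady state corresponding to $(\sigma,\kappa)$ tends to $\sigma$ as $q\to0$.*

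*(b) Play converges to this steady state with positive probability if and only if all eigenvalues of its feedback matrix are purely imaginary.*

When $R$ is empty, the condition in (b) holds vacuously. Thus every pure minimax regret equilibrium of a generic game can be learned.

For an example with rare actions, take a generic matching pennies game. Row's positive regrets are $r(\text{Top},\text{Right})=a$ and $r(\text{Bottom},\text{Left})=b>a$. Column's are $r(\text{Left},\text{Top})=c$ and $r(\text{Right},\text{Bottom})=d>c$. There is no pure Nash equilibrium, so all four grades must be finite. The unique graded equilibrium has

$$\sigma=(\text{Top},\text{Right}),\quad\kappa(\text{Bottom})=d-c,\quad\kappa(\text{Left})=b-a,\quad\Gamma=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

It can be learned. Row loses almost every round, but whenever she tries Bottom, a rare memory of Left drives her back.

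In a generic version of Jordan's (1993) three-person matching pennies, each player's payoff depends only on her own action and the next player's. All grades are again finite, and $\Gamma$ is a signed cyclic permutation matrix of size three. It has a nonzero real eigenvalue, so $y_t$ almost surely fails to converge.

### 4.2 Applications: Supermodular Games and Double Auctions

Neither application requires genericity. First let actions be real numbers. Call $\pi_v(\cdot,s)$ *single-peaked* if it increases strictly up to an interval of maximizers and decreases strictly afterwards.

**Proposition 4.4.** *Suppose that payoffs are single-peaked and, for each type profile, have increasing differences in own action and opponents' actions. Then there are a least and a greatest pure minimax regret equilibrium, and all $0$-rationalizable actions lie between them.*

Types may enter payoffs in any way. If the pure minimax regret equilibrium is unique, Proposition 3.2(b) shows that it is almost surely played in all but a vanishing fraction of periods.

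Next consider a double auction. A buyer with value $v$ bids $b$, and a seller with cost $c$ asks $s$. They trade at price $(b+s)/2$ if $b\ge s$, and otherwise both get zero. Bids and asks lie in $\{0,\delta,\dots,1\}$, and types lie in $\{0,\delta/2,\dots,1\}$.

**Proposition 4.5.** *Fix $k>1/\delta$ and any full-support $p$, and let $q$ be small. From every initial condition, almost surely, the following holds in all but a long-run fraction $O(q^\delta)$ of periods.*

- *A buyer with $v\ge\frac14+9\delta$ bids within $6\delta$ of $\frac23v+\frac1{12}$. Other buyers bid at most $\frac14+12\delta$.*
- *A seller with $c\le\frac34-9\delta$ asks within $6\delta$ of $\frac23c+\frac14$. Other sellers ask at least $\frac34-12\delta$.*

These are the Chatterjee–Samuelson strategies. They form a Bayesian equilibrium for independent uniform types, where they are second-best efficient (Myerson and Satterthwaite (1983)). Linhart (2001) derived them as a static minimax regret solution, while the one-period process of Saran and Serrano (2007) selects tougher strategies. Here they emerge for every full-support prior, even if play begins at a posted-price or no-trade ex-post equilibrium.

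### 4.3 Bounded Recall

The recall needed in Proposition 4.3 depends on the game. This cannot be avoided by changing the functional form of the rule. A *general rule with recall $k$* is any assignment of positive transition probabilities to a current action and $k$ recalled payoff vectors, common to all players with the same action set. Steady states are defined as before.

**Proposition 4.6.** *For every $k$ there are a four-position private-values game with independent uniform types and a number $\eta_0>0$ with the following properties. The game has a unique graded equilibrium, which is a strict minimax regret equilibrium. Every steady state of every general rule with recall $k$ is at distance at least $\eta_0$ from it.*

A rule that minimizes maximal regret must react to infrequent events. With bounded recall, it cannot do so while also ignoring the other players' occasional errors.

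## 5 Conclusion

Bayesian equilibrium and minimax regret equilibrium are two limits of the same adaptive behavior. Which one applies depends on how much players recall relative to how reluctantly they move. Where inertia dominates, the possible limits of play in generic games are pure and prior-free, and they can be listed from the payoffs alone. It remains open to describe nonconvergent play more finely than rationalizability does, and to classify the limits in nongeneric games.

## 6 Proofs

We omit the type subscript when it is fixed. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Proof of Lemma 2.1:** Let $m(a)$ be the probability of revising from $a$. The number $q^{-r(a,\omega)}$ is the maximum over $b$ of $\prod_l e^{[\pi(b,s_l)-\pi(a,s_l)]/\theta}$. A maximum of positive terms is at least each term and at most their sum. Since the draws are independent,

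$$q^{\bar r-W^\theta(a,P)}\le m(a)\le|A_i|\,q^{\bar r-W^\theta(a,P)}.$$

Under $\Phi$, the flow $\Phi(a)m(a)$ of revisions starting at $a$ equals the flow of revisions ending at $a$. The latter lies between $\alpha$ and $1$ times the total flow. Hence $\alpha\Phi(a)m(a)\le\Phi(b)m(b)$, which gives the lemma. $\square$

Under the weaker assumption in the last remark of Section 3, $K(a,b)\ge\alpha[m(a)-m(b)]$, because $b$ is strictly better than $a$ exactly when $r(b,\omega)<r(a,\omega)$. Also $\Phi(b)m(b)\ge\Phi(a)K(a,b)$. Thus $\Phi(a)\le2m(b)/(\alpha m(a))$ when $m(a)\ge2m(b)$, and this bound is trivial otherwise. It follows that $\Phi(a)\le Cq^{W^\theta(a)-\min W^\theta}$, which is all that Proposition 3.2 needs from Lemma 2.1.

**Proof of Lemma 2.2:** Let $\xi_t$ be the unit vector of the period-$t$ outcome, and let $\mathbf a_t$ list all players' actions after period $t$.

If the recall distributions $(y|v)_v$ were frozen, $\mathbf a_t$ would be an irreducible Markov chain with some transition matrix $\Pi_y$. Its invariant law is the product of the laws $\Phi_v$, since the selected players move independently by kernels that preserve them. The expected next outcome $h_y(\mathbf a)$ therefore has invariant mean $F(y)$. Let $\psi_y$ be the mean-zero solution of

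$$\psi_y-\Pi_y\psi_y=h_y-F(y).$$

It is a smooth function of the recall distributions, which range over a compact product of simplices. So it is bounded and Lipschitz in them.

Put $\psi_t=\psi_{y_t}(\mathbf a_t)$. The conditional mean of $\xi_{t+1}+\psi_{y_t}(\mathbf a_{t+1})$ is $F(y_t)+\psi_t$. Hence

$$\xi_{t+1}=F(y_t)+M_{t+1}+\psi_t-\psi_{t+1}+e_{t+1},\tag{2}$$

where the $M_t$ are bounded martingale differences and $e_{t+1}=\psi_{y_{t+1}}(\mathbf a_{t+1})-\psi_{y_t}(\mathbf a_{t+1})$. The $n$th entry in a record changes its distribution by $O(1/n)$. Therefore $\sum_{t\le T}|e_t|=O(\ln T)$ surely, and $e_t=O(1/t)$ almost surely. Summing (2) gives

$$y_T=\frac\tau Ty_\tau+\frac1T\sum_{t=\tau}^{T-1}F(y_t)+E_{\tau,T}.\tag{3}$$

By Azuma's inequality and a union bound, $E_{\tau,T}\to0$ almost surely as $T\to\infty$. For the same reason, given $\eta>0$ and $\tau$ large, $\sup_T|E_{\tau,T}|\le\eta$ with probability at least $1/2$ after any history of length $\tau$. Finally, every finite sequence of outcomes has positive probability. So for large $\tau$, $y_\tau$ is within $\eta$ of any prescribed point with positive probability.

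(a) The points $F(y_t)$ approach the compact convex set $\operatorname{conv}F(\Lambda)$. By (3), so does $y_T$.

(b) Choose $\eta$ so that $F$ maps the closed $2\eta$-neighborhood of $U$ into $U$. With positive probability, $y_\tau$ is within $\eta$ of $U$ and all errors in (3) are at most $\eta$. Induction then gives $\operatorname{dist}(y_T,U)\le\eta\tau/T+|E_{\tau,T}|$, which never exceeds $2\eta$ and tends to zero.

(c) Write $y^*=Y(x)$ and $J=DF(y^*)$, acting on vectors whose coordinates sum to zero.

Suppose first that all real parts are below $1/2$. The sequence $\bar y_T=y_T-E_{\tau,T}$ satisfies $\bar y_{T+1}=\bar y_T+(F(y_T)-\bar y_T)/(T+1)$. In a Euclidean norm adapted to $J$, near $y^*$ and for large $T$,

$$|\bar y_{T+1}-y^*|\le\Big(1-\frac c{T+1}\Big)|\bar y_T-y^*|+\frac{C|E_{\tau,T}|}{T+1}.$$

If $y_\tau$ is close to $y^*$ and all errors are small, the sequence stays near $y^*$ and converges to it. This event has positive probability.

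Suppose next that some real part exceeds $2$. Put $Z_t=t(y_t-y^*)+\psi_t$. On the event $\{y_t\to y^*\}$ we have $Z_t=o(t)$, and (2) gives

$$Z_{t+1}=(I+J/t)Z_t+M_{t+1}+O(1/t+|Z_t|^2/t^2).\tag{4}$$

We first show that $Z_t=O(t^{0.6})$ on this event. Almost surely $\sum_{j\le t}M_j=O(t^{0.6})$. Split $Z_t-\sum_{j\le t}M_j$ into its components for the eigenvalues with real part above $2$ and below $1/2$, with adapted norms $u_t$ and $w_t$. Let $n_t=\max\{u_t,w_t,Dt^{0.6}\}$ for a sufficiently large random $D$. For large $t$, (4) implies

$$u_{t+1}\ge\Big(1+\frac2t\Big)u_t-\frac{n_t}{20t},\qquad w_{t+1}\le\Big(1+\frac1{2t}\Big)w_t+\frac{n_t}{20t}.$$

If $n_t=u_t$ at some large $t$, this equality persists and $u_t$ grows faster than $t$, which is impossible. So eventually $n_t=\max\{w_t,Dt^{0.6}\}$. Then $n_{t+1}\le(1+1/t)^{0.6}n_t$, which proves the bound.

The remainder in (4) is therefore $O(t^{-0.8})$. Take a left eigenvector $\ell$ of $J$ with eigenvalue $\mu$, where $\operatorname{Re}\mu>2$. Put $\gamma_{\tau,t}=\prod_{j=\tau}^t(1+\mu/j)^{-1}$, whose modulus is of order $(\tau/t)^{\operatorname{Re}\mu}$. Solving (4) forward shows that, on the event of convergence,

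$$Q_\tau:=\ell Z_\tau+\sum_{t\ge\tau}\gamma_{\tau,t}\,\ell M_{t+1}=O(\tau^{0.2}).\tag{5}$$

Choose outcomes $\xi,\xi'$ with $\ell(\xi-\xi')\ne0$. After any history, consider two continuations that begin with $\xi$ and $\xi'$ respectively, and then follow a common fixed sequence in which every player is selected and takes a prescribed action. Both have probability bounded away from zero, and they end at the same $\mathbf a$. By (2), their sums of $\ell M_t$ differ by $\ell(\xi-\xi')+o(1)$ once all records are long.

Each block of this fixed length thus contributes variance bounded away from zero. The series in (5) has conditional mean zero, second moment at least $c\tau$ and, by Azuma's inequality, fourth moment at most $C\tau^2$. The Paley–Zygmund inequality gives

$$\Pr\big(|Q_\tau|\ge c\sqrt\tau\ \big|\ \text{history up to }\tau\big)\ge c$$

for all large $\tau$. By Lévy's zero–one law, each event $\{|Q_\tau|<c\sqrt\tau\text{ for all }\tau\ge n\}$ is null. By (5), so is the event of convergence. $\square$

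**Proof of Proposition 3.2:** (a) For $\theta^*>0$, use Lemma 2.1 and the joint continuity of $W^\theta(a,P)$ in $\theta\in(0,\infty]$ and $P$.

For $\theta^*=0$, let $\varepsilon=\theta[1+\ln(1/\alpha)+\ln(1/\min p)]$. For a positive profile $x$, put $\kappa^x=-\theta\ln x$. By (1),

$$W_v^\theta(a,Y(x)|v)=W_v^0(a,\kappa^x)+O(\varepsilon),\tag{6}$$

with a constant that depends only on the size of the game. Pass to a subsequence of steady states along which $x$ converges and $\kappa^x\to\kappa$, with values in $[0,\infty]$. An action with positive limiting probability has grade zero. If $a$ does not minimize $W^0_v(\cdot,\kappa)$, then (6) and Lemma 2.1 give $\kappa^x_v(a)\ge ck-O(\varepsilon)\to\infty$. So the limit is a graded equilibrium. This argument also allows $p$ and $\alpha$ to vary, provided that $\varepsilon\to0$.

(b) and (c) The assessments consistent with $X$ form a compact set on which $W^{\theta^*}$ is continuous. Hence there is $g>0$ such that, for every $X$, each action outside $MR(X)$ exceeds the minimum by at least $3g$ at every consistent assessment.

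Let $U(X)$ be the set of $y\in\mathcal Y$ that give probability at most $q^g$ to outcomes outside $X$. We claim that for $y\in U(X)$, the function $W^\theta_v(\cdot,y|v)$ is uniformly within $o(1)$ of $W_v^{\theta^*}$ at some consistent assessment.

If $\theta^*>0$, condition $y|v$ on $X$ separately for each profile of opposing types. This changes the distribution by $O(q^g)$.

If $\theta^*=0$, start from the grades $-\theta\ln(y|v)$ and use (1). For each profile of opposing types, the least grade of an event in $X$ is $O(\theta)$, and we subtract it from those events. Events outside $X$ have grade at least $kg-O(\theta)$. They eventually play no part in the maximum, so their grades can be made infinite. This proves the claim.

By Lemma 2.1, $\Phi(y)$ eventually gives each action outside $MR(X)$ probability at most $Cq^{2g}$. So $F(y)$ gives probability at most $q^g/2$ to outcomes outside $MR(X)$. Lemma 2.2(a) now shows that $\Lambda\subseteq U(X)$ implies $\Lambda\subseteq U(MR(X))$, and finitely many iterations prove (b). If $X$ is closed, continuity shows that $F$ maps a neighborhood of $U(X)$ into $U(X)$. Lemma 2.2(b) then proves (c). $\square$

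**Proof of Lemma 4.2:** Index the positive regrets by type, action and distinct payoff vector. They are rationally independent, because each contains a payoff entry that occurs in no other. We use them as a basis.

For each $v$, choose an action $\sigma_v$ of grade zero. For each $(v,a)$, choose a worst case $s(v,a)$. Let $E$ be the set of pairs $(v,a)$ such that $a\ne\sigma_v$ is a minimizer. Then $R\subseteq E$.

A type with two minimizers has a positive minimum. Indeed, some event has grade zero, and only one action has zero regret there. So for $(v,a)\in E$, both regrets in the following indifference equation are positive:

$$r_v(\sigma_v,s(v,\sigma_v))-r_v(a,s(v,a))=[\chi(s(v,\sigma_v))-\chi(s(v,a))]\cdot\kappa_R.\tag{7}$$

The $|E|$ left sides are rationally independent, since the second regret in each appears in no other. They lie in the rational span of the $|R|$ coordinates of $\kappa_R$. It follows that $E=R$, that the coefficient matrix in (7) is invertible, and that the coordinates of $\kappa_R$ are rationally independent with the same span as the left sides. This proves (a), and (c) follows once (b) is shown. Since (7) determines $\kappa_R$ from finitely many discrete choices, there are finitely many equilibria.

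For (b), let $s$ and $s'$ be worst cases for any $(v,a)$. Then

$$r_v(a,s)-r_v(a,s')=[\chi(s)-\chi(s')]\cdot\kappa_R.$$

Every element of the span of the left sides of (7) has basis coefficients that sum to zero, and involves at most one basis element for each type–action pair. A nonzero difference $r_v(a,s)-r_v(a,s')$ violates one of these two properties. So the difference is zero, and rational independence gives $\chi(s)=\chi(s')$. $\square$

**Proof of Proposition 4.3:** Fix a graded equilibrium $(\sigma,\kappa)$, and let $H$ be the set of pairs of infinite grade. Since $\Gamma$ has no zero column, each rare pair occurs in some worst case. Its grade is therefore below $\bar r$.

Describe positive profiles by the coordinates $z_v(a)=\theta\ln[x_v(\sigma_v)/x_v(a)]$, so that $z_v(\sigma_v)=0$. Let $\Psi$ be the map $\Phi\circ Y$ in these coordinates, and put

$$D=\{z:\|z_R-\kappa_R\|_\infty\le\eta,\ \ z_h\ge\bar r\text{ for all }h\in H\}.$$

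Choose $\eta>0$, depending only on payoffs, so small that three things hold throughout $D$ with a fixed margin. The coordinates $z_R$ are positive. Events that are not worst cases at $\kappa$ stay below the maximum. Actions that are not minimizers at $\kappa$ stay above the minimum.

*Step 1: the values of $\Psi$.* By Lemma 4.2(b), on $D$,

$$W_v^0(a,z)=W_v^0(a,\kappa)-\chi(v,a)\cdot(z_R-\kappa_R).$$

Also $z=\kappa^x+O(\theta)$. Lemma 2.1 and (6) therefore give

$$\Psi_R(z)=k[\Gamma(z_R-\kappa_R)+O(\varepsilon)],\qquad\Psi_h(z)\ge k[c-O(\varepsilon)]\quad(h\in H),\tag{8}$$

with constants that depend only on payoffs.

*Step 2: the derivative of $\Psi$.* Fix $k$, $p$ and $\alpha$, and let $q\to0$. For $a\ne b$, the probability $K_v(a,b)$ is a sum over samples. Up to factors bounded above and below, the term for $\omega$ equals

$$q^{\bar r}\exp\Big\{\frac1\theta\Big[k\,r_v(a,\omega)-\sum_lz(s_l)\Big]\Big\}.$$

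The bracket is at most $\sum_l[r_v(a,s_l)-z(s_l)]$, with equality for constant samples. So the samples that consist only of worst cases carry a share of the sum that tends to one, uniformly on $D$.

Only the sample probabilities depend on $z$, and

$$\theta\,\frac{\partial\ln x_w(b')}{\partial z_w(a')}=x_w(a')-\mathbf 1\{b'=a'\},$$

where $x_w(a')\to0$ for $a'\ne\sigma_w$. Hence $\theta\nabla\ln K_v(a,b)\to-(\chi(v,a),0)$, where the zero refers to the $H$ coordinates. This limit does not depend on $b$.

By the Markov chain tree formula (Freidlin and Wentzell (1984)), $\Phi_v(a)$ is proportional to the sum, over spanning trees directed toward $a$, of the products of the transition probabilities on their edges. Each such tree has exactly one edge leaving every action other than $a$. Therefore $\nabla\Psi_{v,a}\to k(\chi(v,\sigma_v)-\chi(v,a),0)$. In block form, uniformly on $D$,

$$D\Psi\to\begin{pmatrix}k\Gamma&0\\ *&0\end{pmatrix},\tag{9}$$

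where $*$ is a constant block.

*Step 3: counting steady states.* The fixed points of $\Psi$ are those of

$$T(z)=\big(z_R-k^{-1}\Gamma^{-1}(\Psi_R(z)-z_R),\ \Psi_H(z)\big).$$

By (8), $T_R(z)=\kappa_R+k^{-1}\Gamma^{-1}z_R+O(\varepsilon)$. So $T$ maps $D$ into itself when $k$ exceeds a bound depending only on payoffs and $q$ is small. By (9), $DT$ tends uniformly to a constant matrix whose nonzero eigenvalues are those of $k^{-1}\Gamma^{-1}$. For large $k$ and small $q$, $T$ is thus a contraction of the closed convex set $D$ in a suitable norm. Hence $D$ contains exactly one steady state, and this state tends to $\sigma$ as $q\to0$.

For small $\eta$ and $q$, the regions of distinct graded equilibria are disjoint, because their grades truncated at $\bar r$ differ. Moreover, there are $k_0$ and $\varepsilon_0$, depending only on payoffs, such that every steady state with $k\ge k_0$ and $\varepsilon\le\varepsilon_0$ lies in one of these regions. Otherwise there would be a sequence of exceptions with $k\to\infty$ and $\varepsilon\to0$. By the proof of Proposition 3.2(a), its grades $\kappa^x$ would converge along a subsequence to those of a graded equilibrium, and it would enter that equilibrium's region. This proves (a).

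*Step 4: convergence.* At a steady state, the derivatives of $F=Y\circ\Phi$ and of $\Phi\circ Y$ have the same nonzero eigenvalues. By (9), the eigenvalues of $DF$ tend to those of $k\Gamma$, together with zeros. Enlarge $k_0$ so that $k_0\operatorname{Re}\lambda>2$ for every eigenvalue $\lambda$ of a feedback matrix with $\operatorname{Re}\lambda>0$.

For small $q$, Lemma 2.2(c) then applies. It shows that convergence has positive probability exactly when $\Gamma$ has no eigenvalue with positive real part. A type never appears in her own events, so $\Gamma$ has zero diagonal and the real parts of its eigenvalues sum to zero. Thus none is positive exactly when all are zero. $\square$

**Proof of Proposition 4.4:** For a pure profile $\sigma$, let $\bar b(\sigma)$ be the profile of largest minimax regret replies. We claim that if every action in $X$ is at most the corresponding action in $\sigma$, then every action in $MR(X)$ is at most the corresponding action in $\bar b(\sigma)$.

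Fix a type. Let $a^*$ be her largest reply to $\sigma$, and let $\rho$ be its maximal regret. Take $a>a^*$ and any $\kappa$ consistent with $X$. Some event $\bar s$ generated by $\sigma$ has $r(a,\bar s)>\rho\ge r(a^*,\bar s)$. By single-peakedness, a best reply to $\bar s$ lies below $a$. Some event with the same types and weakly lower actions has grade zero. By increasing differences, the regret of $a$ there is at least $r(a,\bar s)$. Hence $W^0(a,\kappa)>\rho$.

Now let $s$ attain $W^0(a^*,\kappa)$. If $\pi(a,s)<\pi(a^*,s)$, then $W^0(a,\kappa)>W^0(a^*,\kappa)$ directly. Otherwise some best reply to $s$ lies weakly above $a^*$. Raising the actions in $s$ to those of $\sigma$ then weakly raises the regret of $a^*$, so $W^0(a^*,\kappa)\le\rho$. In either case $a$ is not a minimizer, which proves the claim.

Applied to singleton sets, the claim shows that $\bar b$ is monotone. Its iterates from the highest profile decrease to a pure minimax regret equilibrium, and they bound the iterates of $MR$ from above. Every pure minimax regret equilibrium survives those iterates, so this one is the greatest. The lower bound is symmetric. $\square$

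**Proof of Proposition 4.5:** Constants here may depend on $k$, $p$, $\alpha$ and $\delta$, but not on $q$.

Take $y\in\Lambda$. Let $f(s)$ be the frequency of ask $s$ under $y$, and put $\kappa(s)=\theta\ln(\max f/f(s))$. By Lemma 2.2(a), $y$ is a mixture of distributions $Y(x)$. Since $p$ has full support, each buyer type faces ask $s$ with probability within a constant factor of $f(s)$. By (1),

$$W_v^\theta(b,y|v)=w_v(b)+O(\theta),\qquad\text{where }w_v(b)=\max_s[r_v(b,s)-\kappa(s)].$$

Since $q^\theta=e^{-k}$, Lemma 2.1 shows that $\Phi_v(b)$ is of exact order $q^{w_v(b)-\min w_v}$. So the frequency of bid $b$ under $F(y)$ is of exact order $q^{\Delta(b)}$, where $\Delta(b)=\min_v[w_v(b)-\min w_v]$.

The regret is $(v-s)_+$ if $s>b$, and $(b-s)/2+(s-v)_+$ if $s\le b$. Thus $w_v=\max\{H_v,L_v\}$, where the regrets from bidding too high and too low are

$$H_v(b)=\max_{s\le b}\Big[\frac{b-s}2+(s-v)_+-\kappa(s)\Big]_+,\qquad L_v(b)=[v-m(b)]_+,$$

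with $m(b)=\min_{s>b}[s+\kappa(s)]$ and $m(1)=\infty$. The function $H_v$ is nondecreasing in $b$, and $L_v$ is nonincreasing. Put $s_0=\min_s[s+2\kappa(s)]\le1$ and $H(b)=(b-s_0)_+/2$. Then $H_v(b)\ge H(b)$, with equality for $b\le v$. Let $b^*=b^*(y)$ be the largest minimizer of $w_1$.

*Step 1: the bids in use form an interval.* We show that $\Delta$ is nondecreasing, that it vanishes for $b\le b^*$, and that it is at least $\delta/2$ for $b\ge b^*+2\delta$.

If $b\le s_0$, then type $v=b$ has $w_v(b)=0$. If $s_0<b<b^*$, optimality of $b^*$ forces $L_1(b)>H(b)$, so $m(b)+H(b)<1$. Let $v$ be the least type that is at least $m(b)+H(b)$. Then $v\ge b+\delta$ and $H(b)\le L_v(b)\le H(b+\delta)$. So $b$ minimizes $w_v$. This shows that $\Delta=0$ up to $b^*$.

If $b^*<1$, maximality of $b^*$ gives

$$H(b^*+\delta)>L_1(b^*).\tag{10}$$

For every type, therefore, $w_v=H_v>0$ above $b^*$, and $w_v(b^*+\delta)\ge w_v(b^*)$. Each further increase in the bid raises $w_v$ by at least $\delta/2$. This proves the remaining assertions.

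*Step 2: locating the interval.* Reflecting values and prices about $1/2$ exchanges buyers and sellers. Let $s^*(y)$ be the sellers' counterpart of $b^*(y)$. Let $b^-,b^+$ and $s^-,s^+$ be the least and greatest values of $b^*$ and $s^*$ on $\Lambda$.

Linear inequalities between frequencies are preserved by mixing. So Step 1 for sellers and Lemma 2.2(a) give, for every $y\in\Lambda$ and small $q$:

- $\kappa(s)=O(\theta)$ for $s\ge s^+$;
- $\kappa(s)\ge k\delta/2-O(\theta)>1/2$ for $s<s^--\delta$;
- $\kappa(s)\ge\kappa(s')-O(\theta)$ for $s\le s'$.

An ask $\hat s$ attaining $s_0$ has grade at most $1/2$. Hence $s^--\delta\le\hat s\le s_0\le s^++O(\theta)$.

If $b^*>s_0$, optimality requires $H(b^*)\le L_1(b^*-\delta)\le1-b^*$. This gives $b^*\le(2+s_0)/3$, which also holds when $b^*\le s_0$.

If $b^*<1$, put $b'=b^*+\delta$. By (10), $\hat s\le b'$ and

$$\frac{b'-\hat s}2-\kappa(\hat s)>1-b'-\kappa(b').$$

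The third property above now gives $b^*\ge(2+s^--4\delta)/3-O(\theta)$, which also holds when $b^*=1$.

Together with the reflected inequalities we have, up to $O(\theta)$,

$$b^+\le\frac{2+s^+}3,\qquad s^+\le\frac{b^++4\delta}3,\qquad b^-\ge\frac{2+s^--4\delta}3,\qquad s^-\ge\frac{b^-}3.$$

These imply $s^+\le\frac14+\frac32\delta+O(\theta)$ and $s^-\ge\frac14-\frac12\delta-O(\theta)$. For small $q$, then, $s^+\le\frac14+2\delta$ and $|s_0-\frac14|\le2\delta$ throughout $\Lambda$.

*Step 3: the bid of each type.* For $v\ge\frac14$, put $B=\frac23v+\frac1{12}$ and $\rho=v-B=(B-\frac14)/2$. The largest bid not above $B$ has $w_v\le\rho+\delta$. A bid above $B+6\delta$ has $w_v\ge H\ge\rho+2\delta$. If $v\ge\frac14+9\delta$ and $b<B-6\delta$, then the ask $\max\{b+\delta,s^+\}$ is at most $B-4\delta$ and has grade $O(\theta)$. So $w_v(b)\ge\rho+4\delta-O(\theta)$.

For $v<\frac14$, the largest bid not above $v$ has $w_v\le\delta$, while a bid above $\frac14+6\delta$ has $w_v\ge2\delta$.

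Every bid excluded by the proposition thus exceeds the minimum by at least $\delta$. It has probability $O(q^\delta)$ under $\Phi(y)$ for each $y\in\Lambda$. Lemma 2.2(a) and reflection finish the proof. $\square$

**Proof of Proposition 4.6:** Let $n=2k+2$. For $l=0,\dots,n$, let $u^l$ be the payoff vector on actions $\{0,1\}$ that pays $l+1$ to action $l\bmod2$ and zero to the other action.

Position 0 has types and actions $0,\dots,n$. It earns one for playing its type and zero otherwise. Positions 1, 2 and 3 have actions $\{0,1\}$. The types of positions 1 and 2 are labeled by the even numbers in $\{0,\dots,n\}$, and those of position 3 by the odd numbers.

Position 1 is *alerted* if $a_2=1$, position 2 is alerted if $a_1=1$, and position 3 is alerted if either holds. In these three positions, type $j$ has payoff vector $u^{a_0}$ if $a_0\le j$ or if she is alerted. Otherwise she has payoff vector $u^0$.

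In a graded equilibrium, position 0 gives finite grade only to its dominant action. For an even type $j$, let $\kappa'$ be the least grade of an alert. Then

$$W^0(1,\kappa)\ge\max\{j+1,\ n+1-\kappa'\}>\max\{j,\ n-\kappa'\}\ge W^0(0,\kappa).$$

So every even type gives action 1 infinite grade, and alerts have infinite grade. An odd type $j$ then has maximal regret $j$ from action 1 and $j+1$ from action 0. The graded equilibrium is therefore unique and strict, and type $j$ plays $j\bmod2$.

Suppose that steady states of some sequence of general rules with recall $k$ converge to this profile. Let $\eta_1,\eta_2>0$ be the probabilities of action 1 in positions 1 and 2. By symmetry, we may assume along a subsequence that $\eta_1\le\eta_2=:\eta\to0$.

Let $P_j$ be the distribution of payoff vectors faced by type $j$, taken in position 1 if $j$ is even and in position 3 if $j$ is odd. Then $P_j(u^l)$ is of exact order $1$ for $l\le j$, and of exact order $\eta$ for $l>j$. Consequently, coordinate by coordinate,

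$$P_{j+1}\ge cP_j,\qquad P_0\ge c\eta P_n.\tag{11}$$

Let $I_j>0$ be type $j$'s probability of switching into her equilibrium action, and let $I'_j$ be her probability of switching out of it. Under any general rule, the probability of switching in a given direction is a homogeneous polynomial of degree $k$ in $P_j$, with nonnegative coefficients that are the same for all $j$. Equilibrium actions alternate with $j$, so (11) gives

$$I'_{j+1}\ge cI_j,\qquad I_0\ge c\eta^kI_n,$$

with constants independent of the rule.

At a steady state, $I_j/I'_j$ equals the odds in favor of the equilibrium action. These odds are eventually at least $1$ for odd $j$, and at least $c/\eta$ for even $j$. Multiplying over $j=1,\dots,n$ gives

$$I_n\ge c\eta^{-n/2}I_0\ge c\eta^{k-n/2}I_n=c\eta^{-1}I_n.$$

This is impossible as $\eta\to0$. $\square$
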